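# The Cost of Learning to Control Branching Markov Decision Processes from Census Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Branching Markov Decision Process (BMDP) can be run by expanding one entity at a time or a whole generation at once. The optimal expected total cost is the same either way, and Hahn et al. showed that Q-learning finds it under the first semantics. We show that, for a learner, the two semantics are exponentially far apart. Consider BMDPs with $n$ types, $k$ actions, at most $d$ children per entity, unit costs, and optimal values at most $B$. Expanding one entity at a time, a learner can drive an unknown BMDP to extinction at polynomial expected cost. If whole generations are expanded, and the learner sees every generation but not who descends from whom, the best achievable cost is $(dB)^{\Theta(nk)}$ for $13\le B\le d^n$. It is $2^{\Theta(k)}$ even with one type, at most two children, and an action that removes an entity with certainty. Revealing the parents lowers the exponent to $O(n)$.

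## 1 Introduction

A BMDP describes a population of entities of finitely many types. A controller applies an action to an entity and pays a cost, and the entity is replaced by a random list of children. The aim is to minimise the expected total cost until extinction.

Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak [7] showed that Q-learning solves this problem in the limit when the probabilities are unknown. Their controller expands a single entity in each step. They point out that the optimal values do not change if all entities are expanded simultaneously, or if states only record the number of entities of each type. Their update rule, however, needs the offspring of an individual entity. When a whole generation is expanded, two consecutive states no longer determine that offspring. We ask what it costs to learn in this setting, by any method.

As an example, consider an infection with $k$ candidate treatments. One treatment, $a_g$, stops transmission completely. Under any other treatment a case causes at most two new cases, and between $1.4$ and $1.5$ on average. Every case costs one unit:

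$$
C\xrightarrow{\;a_g\;}\epsilon\quad[1]\qquad\qquad C\xrightarrow{\;a_i\;}\epsilon\ \text{ or }\ C\ \text{ or }\ CC\quad[1]\qquad(i\neq g).
$$

Neither $g$ nor the probabilities are known, and each case may receive a different treatment. If new cases can be traced to their sources, all treatments can be tested side by side. We will see that the outbreak can then be ended after $O(k\log k)$ expected cases per initial case.

Now suppose that only the size of each generation is reported. Large generations give very precise measurements, so one might hope to find $a_g$ by binary search. We prove that the small unknown differences between the ineffective treatments defeat every such plan. With constant probability the outbreak keeps growing for $\Omega(k)$ generations, and it costs $2^{\Omega(k)}$.

### 1.1 Related work

Controlled branching processes that evolve generation by generation are studied in [10, 5]. The optimality equations for the total cost come from [6]. Learning results include convergence in the limit [7], PAC learnability of the closely related 1-exit recursive MDPs [8], and polynomial bounds for a finite-horizon model with tree-shaped trajectories [4]. In all three, the learner observes individual transitions. We know of no earlier lower bound that separates the semantics of BMDPs for learning.

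The closest result is due to Chen and Hazan [3]. They show that controlling an unknown linear system without resets has a cost exponential in the dimension of its state; see also [13]. We borrow their guiding idea, which is that the state grows while each step reveals only one matrix–vector product. Their hard systems are Gaussian matrices with entries of both signs, and their proof rests on rotation invariance. Mean offspring matrices are non-negative and bounded, so that construction is unavailable here. Our exponent is also different. It is the *product* of the numbers of types and actions, so the bound is exponential even when the state is a single integer.

Our proof needs a lower bound for adaptive linear measurements. Such bounds are known for Gaussian noise [1, 11]. A Gaussian prior must be narrowed as $nk$ grows if all means are to stay in a fixed interval, and this loses a logarithmic factor in the exponent. The argument from communication complexity in [11] also loses a logarithmic factor. We prove a bound for a compactly supported prior that has no such loss.

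Three standard ideas are used as well. Lemma 6 follows the Fourier proof of the local limit theorem [9]. The proof of Theorem 13 is a dimension argument of the kind used for the eluder dimension [12]. The known types in Theorem 14 follow R-max [2].

### 1.2 Summary of the results

We obtain the following bounds on the worst-case expected cost, per initial entity, of the best learner. Here $\gamma>0$ is an absolute constant.

| Semantics | Lower bound | Upper bound |
|---|---|---|
| One entity at a time, as in [7] | | $\mathrm{poly}(n,k,d,B)$ |
| Whole generations, parents revealed | $\big(\tfrac{2d+1}{4}\big)^{n-1}$, if $B\ge2$ | $k\ln k\cdot(dB)^{O(n)}$ |
| Whole generations, parents hidden | $\gamma\,(d\min\{B,d^n\})^{\gamma nk}$, if $B\ge13$ or $k\ge10$ | $(dB)^{O(nk)}$ |

The main result is the lower bound in the last row (Theorem 8). It holds for all randomised learners, model-free or not, with unlimited memory and computation.

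## 2 Problem Definitions

### 2.1 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. The length of a list $\alpha$ is $|\alpha|$, and $\epsilon$ is the empty list. The Euclidean norm is $\|\cdot\|$, and $e_j$ is the $j$-th unit vector. Total variation distance is denoted by $d_{TV}$. All constants, including those in $O(\cdot)$, are absolute.

### 2.2 Branching Markov Decision Processes

**Definition 1.** A *BMDP* with unit costs has types $[n]$, actions $[k]$, and a distribution $p(q,a)$ on lists of types for each pair $(q,a)$. *Expanding* an entity of type $q$ with action $a$ costs $1$ and replaces the entity by an independent sample from $p(q,a)$.

For integers $n,B\ge1$ and $k,d\ge2$, the class $\mathcal C=\mathcal C(n,k,d,B)$ consists of the BMDPs in which all offspring lists have length at most $d$ and the optimal expected total cost from each single entity is at most $B$.

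Let $N=nk$. The *mean matrix* $M$ has $N$ rows and $n$ columns. Its row $M(q,a)$ lists the expected number of children of each type. By [7, Section 3], the vector $\mathbf v\in[1,B]^n$ of optimal values satisfies

$$
\mathbf v(q)=1+M(q,\sigma(q))\,\mathbf v\qquad(q\in[n])\tag{$\spadesuit$}
$$

for an optimal static strategy $\sigma:[n]\to[k]$.

Unit costs only strengthen the lower bounds. For costs in $[1,c_{\max}]$, our learners can ignore the costs, and the upper bounds grow by a factor of $c_{\max}$.

### 2.3 Learners

We distinguish three semantics.

- *Sequential.* In each step the controller expands one entity of its choice and sees its offspring.
- *Lineage.* In each step the controller assigns an action to every entity. All entities are expanded, and the controller sees each offspring list.
- *Census.* The steps are as in the lineage semantics, but the controller sees only the concatenation of the offspring lists, which is the next state.

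A *learner* is a randomised, history-dependent strategy that may depend on $n,k,d,B$, but not on $p$. It controls a run until extinction.

**Definition 2.** For $x\in\{\mathrm{seq},\mathrm{lin},\mathrm{cen}\}$, the *cost of learning* under semantics $x$ is

$$
\Lambda_x(n,k,d,B)=\inf_{\text{learners}}\ \sup_{\mathcal B\in\mathcal C,\ \alpha\ne\epsilon}\ \frac{\mathbb E[\text{total cost in }\mathcal B\text{ from }\alpha]}{|\alpha|}.
$$

With knowledge of $p$, this ratio can be kept at or below $B$ under all three semantics. Our census lower bound lets the learner see the whole list, whereas our census learner only needs the number of entities of each type.

## 3 Adaptive Linear Queries

In this section we show that few exact linear measurements cannot locate the zeros of a vector whose other entries lie in $I=(7/5,3/2)$.

A *query scheme of depth $T$* on a finite index set $J$ is given access to a vector $\theta\in\mathbb R^J$. It picks queries $x_1,\dots,x_T\in\mathbb Z^J$ and receives the answers $\langle x_i,\theta\rangle$. Each query is a Borel function of the earlier answers. We write $\mathrm{ans}(\theta)\in\mathbb R^T$ for the sequence of answers. A *randomised* scheme may also use an independent random seed.

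The vectors that lead to a given sequence of queries form a *cell*. There are countably many cells, and they are Borel sets. Let $\Pi=\Pi(\theta)$ be the orthogonal projection onto the span of the queries. It is constant on each cell. Induction on the queries shows:

$$
\text{if }\Pi(\theta)u=0,\text{ then }\theta+u\text{ lies in the cell of }\theta\text{ and }\mathrm{ans}(\theta+u)=\mathrm{ans}(\theta).\tag{$\clubsuit$}
$$

Let $f$ be the probability density proportional to $(t-7/5)^5(3/2-t)^5$ on $I$ and zero elsewhere. It is twice continuously differentiable on $\mathbb R$. If $\delta(t)$ is the distance from $t\in I$ to the boundary of $I$, then

$$
|(\ln f)'|\le 5/\delta,\qquad 0\le-(\ln f)''\le10/\delta^2,\qquad C_0:=\int_I f\,\delta^{-4}<\infty .
$$

Let $\theta$ have independent entries with density $f$, and let $F$ be their joint density. Put $\delta_i=\delta(\theta_i)$ and $\psi=\nabla\ln F(\theta)$. We first show that a scheme cannot align its queries with $\psi$.

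**Lemma 3.** Let $W=\mathbb E\sum_i\Pi_{ii}/\delta_i^2$. Then $W\le\sqrt{C_0T|J|}$ and $\mathbb E\|\Pi\psi\|^2\le10W$.

*Proof.* We have $\sum_i\Pi_{ii}^2\le\sum_i\Pi_{ii}\le T$, so the first claim follows from the Cauchy–Schwarz inequality.

Let $H$ be the diagonal matrix with entries $-(\ln f)''(\theta_i)$. On $I^J$, the second derivative of $F$ in direction $u$ is

$$
\partial_u^2F=F\cdot\big(\langle\psi,u\rangle^2-u^{\top}Hu\big).
$$

Fix a cell and a unit vector $u$ in the kernel of its projection. By ($\clubsuit$), the cell is a union of lines parallel to $u$. Since $F$ is $C^2$ with compact support, $\partial_u^2F$ integrates to zero along each such line, and hence over the cell.

Sum this identity over an orthonormal basis of the kernel, and then over all cells. This is legitimate because $\|\psi\|^2$ and $\operatorname{tr}H$ are integrable, and it gives

$$
\mathbb E\|(\mathrm{Id}-\Pi)\psi\|^2=\mathbb E\operatorname{tr}\big((\mathrm{Id}-\Pi)H\big).
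$$

The same argument on the whole space gives $\mathbb E\|\psi\|^2=\mathbb E\operatorname{tr}H$. Subtracting, we get $\mathbb E\|\Pi\psi\|^2=\mathbb E\operatorname{tr}(\Pi H)\le10W$. ∎

Let $\theta^{(j)}$ be $\theta$ with its $j$-th entry replaced by $0$. This vector lies far outside the support of $F$. Nevertheless, for most $j$ a shallow scheme does not notice the change.

**Lemma 4.** There is a constant $C_1$ such that every scheme of depth $T$ satisfies

$$
\frac1{|J|}\sum_{j\in J}d_{TV}\big(\mathrm{ans}(\theta),\mathrm{ans}(\theta^{(j)})\big)\le C_1\,(T/|J|)^{1/4}.
$$

*Proof.* Fix $j$ and $t\in I$. On a cell with $\Pi_{jj}\le1/2$, put

$$
u=\frac{(\mathrm{Id}-\Pi)e_j}{1-\Pi_{jj}},
$$

so that $\Pi u=0$ and $u_j=1$. For $\theta$ in this cell with $\theta_j=t$, the vector $\theta-tu$ has $j$-th entry $0$. Its other entries are $\theta_i+v_i$, where $v_i=t\,\Pi_{ij}/(1-\Pi_{jj})$.

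By ($\clubsuit$), the map $\theta\mapsto\theta-tu$ preserves the answers and the cell. It is a translation on each cell, and different cells have disjoint images. Taken over all cells with $\Pi_{jj}\le 1/2$, it is therefore a measure-preserving injection from part of the hyperplane $\{\theta_j=t\}$ into the hyperplane $\{\theta_j=0\}$.

Change variables by this map and then integrate against $f(t)\,dt$. For every Borel set $E$ we obtain

$$
\Pr[\mathrm{ans}(\theta^{(j)})\in E]\ \ge\ \mathbb E\big[\mathbf 1\{\mathrm{ans}(\theta)\in E\}\,\rho_j\big],
\qquad
\rho_j=\mathbf 1\{\Pi_{jj}\le\tfrac12\}\prod_{i\ne j}\frac{f(\theta_i+v_i)}{f(\theta_i)} .
$$

Hence the $j$-th distance in the statement is at most $\mathbb E(1-\rho_j)_+$.

Let $r_j=\sum_i\Pi_{ij}^2/\delta_i^2$. We claim that

$$
(1-\rho_j)_+\le3\,|(\Pi\psi)_j|+45\sqrt{r_j}.\tag{$\heartsuit$}
$$

This is trivial if $r_j>1/36$. Otherwise $|\Pi_{ij}|\le\delta_i/6$ for all $i$. Then $\Pi_{jj}\le1/2$ and $|v_i|\le3|\Pi_{ij}|\le\delta_i/2$. Between $\theta_i$ and $\theta_i+v_i$ we thus have $-(\ln f)''\le40/\delta_i^2$, and Taylor's theorem gives

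$$
\ln\rho_j\ \ge\ \sum_{i\ne j}\psi_iv_i-20\sum_{i\ne j}\frac{v_i^2}{\delta_i^2}\ \ge\ -3|(\Pi\psi)_j|-3\Pi_{jj}|\psi_j|-180\,r_j .
$$

Now ($\heartsuit$) follows from $\Pi_{jj}|\psi_j|\le5\sqrt{r_j}$, from $180r_j\le30\sqrt{r_j}$, and from $1-\rho_j\le-\ln\rho_j$.

Since $\Pi$ is an orthogonal projection, $\sum_j\Pi_{ij}^2=\Pi_{ii}$, and so $\mathbb E\sum_jr_j=W$. Take expectations in ($\heartsuit$), average over $j$, and apply the Cauchy–Schwarz inequality and Lemma 3. The result is at most

$$
(3\sqrt{10}+45)\sqrt{W/|J|}\ \le\ 55\,(C_0T/|J|)^{1/4}.\qquad∎
$$

We now hide one zero for each type. Draw $g:[n]\to[k]$ uniformly at random. Let $\mu(q,g(q))=0$ for all $q$, and draw the other entries of $\mu\in\mathbb R^{[n]\times[k]}$ independently with density $f$.

**Theorem 5.** There is a constant $C_2$ with the following property. If a randomised scheme of depth $T$ queries $\mu$ and outputs a guess $\hat g:[n]\to[k]$, then

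$$
\pi:=\frac1n\sum_q\Pr[\hat g(q)=g(q)]\ \le\ \frac1k+C_2\Big(\frac T{nk}\Big)^{1/4}.
$$

*Proof.* By fixing the seed, we may assume that the scheme is deterministic. Let $P_g$ be the law of the answers given $g$. For $b\ne g(q)$, let $P_{g,q,b}$ be this law when the entry $(q,b)$ is set to zero as well. All averages below are over the triples $(g,q,b)$ with $b\neq g(q)$.

For each $g$, apply Lemma 4 to the $n(k-1)\ge nk/2$ non-zero entries. The average of $d_{TV}(P_g,P_{g,q,b})$ is then at most $\eta=C_1(2T/(nk))^{1/4}$.

Let $g'$ agree with $g$ except that $g'(q)=b$. The map $(g,q,b)\mapsto(g',q,g(q))$ is an involution on the triples. Moreover $P_{g,q,b}=P_{g',q,g(q)}$, because the same entries are zero in both. By the triangle inequality, the average of $d_{TV}(P_g,P_{g'})$ is at most $2\eta$.

The event $\hat g(q)=g(q)$ has average probability $\pi$ under $P_g$. By the involution, it has average probability $(1-\pi)/(k-1)$ under $P_{g'}$. Therefore $\pi\le(1-\pi)/(k-1)+2\eta$, which implies $\pi\le1/k+2\eta$. ∎

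## 4 Lower Bounds on the Cost of Learning

We proceed in three stages. We first choose offspring distributions for which the size of a generation reveals little beyond its expectation. We then build BMDPs in which a census learner can be simulated by a query scheme, and deduce from Theorem 5 that the population keeps growing. Finally, we fit this construction to given parameters. The much simpler bound for the lineage semantics comes last.

### 4.1 Sums that only reveal their mean

For $\mu\in\{0\}\cup[7/5,3/2]$, let $\xi_\mu$ take the values $0$, $1$ and $2$ with probabilities

$$
p_0=1-\frac{4\mu}3+\frac{\mu^2}2,\qquad p_1=\mu\Big(\frac53-\mu\Big),\qquad p_2=\frac\mu2\Big(\mu-\frac23\Big).
$$

Then $\xi_\mu$ has mean $\mu$ and variance $\mu/3$, so the mean of a sum of independent such variables determines its variance. We have $\xi_0=0$. For $\mu\ne0$ we have $p_0\ge1/9$ and $p_1\ge1/4$.

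For real $m\ge21$, put $\ell=\lceil2m/3\rceil$ and note that $m/\ell\in[7/5,3/2]$. Let $\nu_m$ be the law of the sum of $\ell$ independent copies of $\xi_{m/\ell}$.

**Lemma 6.** There is a constant $C_3$ such that every sum $S$ of independent variables $\xi_{\mu_i}$ with $\sum_i\mu_i=m\ge21$ satisfies $d_{TV}(S,\nu_m)\le C_3m^{-1/3}$.

*Proof.* Discard the summands with $\mu_i=0$. Between $2m/3$ and $m$ summands remain. Let $\varphi_i$ be the characteristic function of $\xi_{\mu_i}-\mu_i$, and let $|t|\le\pi$.

From $|\varphi_i(t)|^2\le1-2p_0p_1(1-\cos t)$ we get $|\varphi_i(t)|\le e^{-t^2/200}$. The function $e^{-\mu_it^2/6}$ obeys the same bound. It differs from $\varphi_i(t)$ by $O(|t|^3)$, because the first two moments agree. Replacing one factor at a time gives

$$
\Big|\prod_i\varphi_i(t)-e^{-mt^2/6}\Big|=O\big(m|t|^3e^{-mt^2/400}\big).
$$

The integral of the right-hand side is $O(1/m)$. The same estimate holds for $\nu_m$, which has the same mean as $S$. By Fourier inversion, $|\Pr[S=y]-\nu_m(y)|=O(1/m)$ for all integers $y$.

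The integers with $|y-m|\le m^{2/3}$ therefore contribute $O(m^{-1/3})$ to the distance. By Chebyshev's inequality, the other integers have mass at most $m^{-1/3}/3$ under either law. ∎

### 4.2 The census semantics

For $L\ge0$ and $\mu$ as in Theorem 5, we define a BMDP $\mathcal B_\mu$. It has $n$ *decision types* $q\in[n]$ and $L$ *amplifier types* $h_1,\dots,h_L$. Its rules are

$$
q\xrightarrow{\;a\;}\big(\lfloor d/2\rfloor\cdot\xi_{\mu(q,a)}\big)\text{ copies of }h_L,
\qquad\qquad
h_i\xrightarrow{\;*\;}d\text{ copies of }h_{i-1}.
$$

Here $*$ is any action, and each copy of $h_0$ stands for an entity whose decision type is drawn uniformly and independently.

The action $g(q)$ removes an entity of type $q$ with certainty. Each decision type therefore has optimal value $1$, and $h_i$ has optimal value $1+d+\dots+d^i$. Put $R=\lfloor d/2\rfloor d^L$.

A run that starts with decision entities splits into *cycles* of $L+1$ generations. We use the following notation for cycle $s\ge0$:

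- $Z_s$ is the number of entities at its start;
- $x_s(q,a)$ is the number of these that have type $q$ and receive action $a$;
- $S_s$ is the sum of their variables $\xi$, which has conditional mean $m_s=\langle x_s,\mu\rangle$.

Then $Z_{s+1}=RS_s$. Given $S_s$, the intermediate generations are determined, and the next list of decision entities is a uniformly random list of length $RS_s$. Thus the observations of a census learner in cycle $s$ depend on $\mu$ only through $S_s$.

**Theorem 7.** There are constants $\gamma_0>0$ and $z_0\in\mathbb N$ such that the following holds. Suppose that $k\ge10$ or $R\ge4$, and put

$$
T=\lfloor\gamma_0nk\rfloor,\qquad G=\max\{1.07,\ 0.3R\}.
$$

Start with $z_0$ entities of each decision type. For every census learner there is a $\mu$ such that, in $\mathcal B_\mu$, with probability at least $1/5$ we have $Z_s\ge G^sZ_0$ for all $s\le T$.

*Proof.* It suffices to prove the bound on average over the random $\mu$ of Theorem 5. Put

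$$
\kappa=\min\{k,10\},\qquad\lambda=\frac3{2\kappa},\qquad\tau=\frac75(1-\lambda).
$$

Then $\tau\ge0.35$, and $\tau=1.19$ if $k\ge10$. Under either hypothesis of the theorem, $0.9\,\tau R\ge G$.

In each cycle $s<T$ we check the following conditions in order, and we stop the run at the first violation.

1. The empirical distribution of the types of the $Z_s$ entities is within $0.01$ of uniform in total variation.
2. $m_s\ge\tau Z_s$.
3. $S_s\ge0.9\,m_s$.

If all three hold, then $Z_{s+1}\ge GZ_s$. So we must show that the run is never stopped with probability at least $1/5$. Whenever cycle $s$ is reached, $Z_s\ge1.07^sz_0n$. If condition 2 also holds, then $m_s\ge0.35\cdot1.07^sz_0$. This is at least $21$ once $z_0\ge60$.

*Simulation.* Define the *simulated run* in the same way, except that $S_s$ is drawn from $\nu_{m_s}$ after condition 2 has been checked. For each $\mu$, Lemma 6 lets us couple the two stopped runs cycle by cycle, so that they differ with probability at most

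$$
\sum_{s\ge0}C_3\,(0.35\cdot1.07^sz_0)^{-1/3}.
$$

From now on we work with the simulated run.

*Conditions 1 and 3.* Condition 1 holds for $s=0$. For $s\ge1$, given $Z_s$, the distance in that condition has expectation at most $\frac12\sqrt{n/Z_s}$. By Markov's inequality, the condition stops the run in cycle $s$ with probability at most $50\,(1.07^sz_0)^{-1/2}$.

By Chebyshev's inequality, condition 3 stops the run in cycle $s$ with probability at most $34/(0.35\cdot1.07^sz_0)$.

These two bounds and the coupling error form three geometric series. We fix $z_0$ so large that their total is at most $0.01$.

*Condition 2.* The simulated run, including its checks, accesses $\mu$ only through the numbers $m_s=\langle x_s,\mu\rangle$. After padding with zero queries, it is a randomised query scheme of depth $T$.

We let this scheme output a guess. If condition 2 stops it in cycle $s$, then for each type $q$ it picks a uniformly random entity of type $q$ from the start of that cycle, and outputs the action assigned to it as $\hat g(q)$. In all other cases $\hat g(q)$ is arbitrary.

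Suppose that condition 2 stops the run. All non-zero entries of $\mu$ exceed $7/5$, so more than a $\lambda$ fraction of the entities received the action prescribed by $g$. Let $u_q\in[0,1]$ be this fraction among the entities of type $q$, with $u_q=0$ if there are none. Since condition 1 holds, $\frac1n\sum_qu_q\ge\lambda-0.01$. Given $\mu$ and the run, $\hat g(q)=g(q)$ has probability at least $u_q$.

Choose $\gamma_0$ with $C_2\gamma_0^{1/4}\le0.01$. Theorem 5 then gives

$$
\Pr[\text{condition 2 stops the run}]\le\frac{1/\kappa+0.01}{1.5/\kappa-0.01}\le\frac{11}{14}<0.79 .
$$

The real run is therefore never stopped with probability at least $1-0.79-0.01=1/5$. ∎

The case $n=1$, $d=2$, $L=0$ is the example from the introduction. A start from a single entity can be arranged by adding one type that spawns the initial list. The optimal cost of that type is $1+z_0n$.

**Theorem 8.** There is a constant $\gamma>0$ such that, whenever $B\ge13$ or $k\ge10$,

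$$
\Lambda_{\mathrm{cen}}(n,k,d,B)\ \ge\ \gamma\,\big(d\cdot\min\{B,d^n\}\big)^{\gamma nk}.
$$

*Proof.* Let $D=d\min\{B,d^n\}$. Let $L$ be the largest integer with $0\le L\le n/2$ and $1+d+\dots+d^L\le B$. We use $L$ amplifier types and $n-L\ge n/2$ decision types, so that every $\mathcal B_\mu$ lies in $\mathcal C(n,k,d,B)$.

By the maximality of $L$, either $n\le2(L+1)$ or $B<2d^{L+1}$. In both cases $D\le d^{3(L+1)}\le(3R)^3$. Distinguishing $3R\le14$ from $3R>14$, we also find that $G\ge(3R)^{1/40}$. Hence $G\ge D^{1/120}$.

Suppose first that $k<10$ and $R<4$. Then $d\le7$. Since $B\ge13$, we also have $n\le3$: otherwise $L\ge2$ for $d\le3$ and $L\ge1$ for $4\le d\le7$, which would give $R\ge4$. So $D^{nk}$ is bounded by a constant, and for small $\gamma$ the claim follows from $\Lambda_{\mathrm{cen}}\ge1$.

Otherwise Theorem 7 applies, with $T=\lfloor\gamma_0(n-L)k\rfloor$. Every entity is expanded, so the total cost is at least $Z_s$ for each $s$.

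If $T\ge1$, then $T\ge\gamma_0nk/4$, and

$$
\Lambda_{\mathrm{cen}}\ge G^T/5\ge D^{\gamma_0nk/480}/5 .
$$

If $T=0$, then $\gamma_0nk<2$. The actions in cycle $0$ are independent of $\mu$, so on average over $\mu$ we have $\mathbb EZ_1\ge0.7RZ_0$. Therefore $\Lambda_{\mathrm{cen}}\ge D^{1/3}/5\ge D^{\gamma_0nk/6}/5$. ∎

### 4.3 The lineage semantics

Simultaneous expansion alone already has a price that is exponential in the number of types.

**Theorem 9.** For $B\ge2$ we have $\Lambda_{\mathrm{lin}}(n,k,d,B)\ge\big((2d+1)/4\big)^{n-1}$.

*Proof.* Draw $g:[n]\to[k]$ uniformly. At a type $q<n$, the action $g(q)$ spawns one entity of type $q+1$ with probability $1/2$, and nothing otherwise. Every other action spawns $d$ entities of type $q+1$. Type $n$ has no children. All optimal values are at most $2$.

Start with one entity of type $1$. The $q$-th generation consists of entities of type $q$. Its size and the actions assigned to it are independent of $g(q)$. The expected generation size is thus multiplied in each of the first $n-1$ steps by $\frac1{2k}+(1-\frac1k)d\ge(2d+1)/4$. ∎

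## 5 Upper Bounds on the Cost of Learning

All three learners guess a model, follow its optimal strategy, and revise the guess if the population survives for too long. We first collect the common tools, and then bound the number of revisions for each semantics. We make no claim about computational efficiency.

### 5.1 Epochs and stages

We number the expansions consecutively, going from left to right within a generation. The $i$-th expansion applies action $a_i$ to type $q_i$. The row vector $y_i\in\mathbb N^n$ counts its children by type.

**Lemma 10.** Let $M'$, $\mathbf v$ and $\sigma$ be the mean matrix, the optimal values and an optimal static strategy of any member of $\mathcal C$. Any $t\ge2Bz$ expansions performed on $z$ entities and their descendants satisfy

$$
\sum_{i\le t}\big(y_i-M'(q_i,\sigma(q_i))\big)\mathbf v\ \ge\ t/2 .
$$

*Proof.* Give an entity of type $q$ the weight $\mathbf v(q)$. The total weight starts at no more than $Bz$ and stays non-negative. Hence $\sum_{i\le t}(y_i\mathbf v-\mathbf v(q_i))\ge-Bz\ge-t/2$. Now substitute ($\spadesuit$). ∎

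**Lemma 11.** Let $M$ be the true mean matrix, and let $\varepsilon,K>0$. For any adaptively chosen sequence of expansions, with probability at least $1-2n\exp(-2\varepsilon^2K/(nd)^2)$, every prefix of length $t\ge K$ satisfies

$$
\Big\|\sum_{i\le t}\big(y_i-M(q_i,a_i)\big)\Big\|_1\le\varepsilon t .
$$

*Proof.* Let $D_t$ be one coordinate of the sum, or its negative. This is a martingale, and each increment lies, given the past, in an interval of length $d$. Put $\zeta=4\varepsilon/(nd^2)$. By Hoeffding's lemma, $\exp(\zeta D_t-\zeta^2d^2t/8)$ is a supermartingale.

If $D_t>\varepsilon t/n$ for some $t\ge K$, this supermartingale exceeds $\exp(2\varepsilon^2K/(nd)^2)$. The maximal inequality for non-negative supermartingales and a union bound finish the proof. ∎

Fix an integer $K\ge1$. Under the lineage and census semantics, an *epoch* that starts with $z$ entities runs for whole generations until it has made at least $2B\max\{z,K\}$ expansions. It is then called *full*. It ends earlier if the population dies out. A *stage* consists of $E$ epochs and uses no data from earlier stages. Let $\Gamma=3d^2B$.

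**Lemma 12.** Suppose that each stage, given the past, ends in extinction with probability at least $1-\Gamma^{-E}/2$. Then the expected total cost from $\alpha$ is at most $2\Gamma^EK|\alpha|$.

*Proof.* Let $U=\max\{z,K\}$ at the start of an epoch. Fewer than $2BU$ expansions precede its last generation, so that generation has at most $z+2dBU\le3dBU$ entities. The epoch therefore costs at most $4dBU\le\frac23\Gamma U$ and leaves at most $\Gamma U$ entities.

It follows that the $\ell$-th stage costs at most $\Gamma^{E\ell}K|\alpha|$. It is reached with probability at most $(\Gamma^{-E}/2)^{\ell-1}$. Summing over $\ell\ge1$ gives the claim. ∎

### 5.2 The census semantics

**Theorem 13.** $\Lambda_{\mathrm{cen}}(n,k,d,B)\le(dB)^{O(nk)}$.

*Proof.* Put $E=N+1$ and $\varepsilon=(5dB)^{-E}$. For epoch $e$ of a stage, let $t_e$ be the number of expansions. Let the row vector $X_e\in\mathbb N^N$ count them by type and action, and let $Y_e\in\mathbb N^n$ count all their children by type. A census learner knows these quantities.

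At the start of epoch $e$, the learner picks a member of $\mathcal C$ whose mean matrix $M_e$ satisfies

$$
\|Y_i-X_iM_e\|_1\le\varepsilon t_i\qquad\text{for all }i<e .
$$

If there is none, it picks any member. Throughout the epoch it plays an optimal static strategy of this model, whose optimal values we denote by $\mathbf v_e$.

Assume that the conclusion of Lemma 11 holds in every epoch of the stage. Suppose for contradiction that all $E$ epochs are full. The true model is then always an admissible choice. Put $w_i=X_i/t_i$ and $\Delta_e=(M-M_e)\mathbf v_e\in[-dB,dB]^N$. We have

$$
|w_i\Delta_e|\le2\varepsilon B\ \ (i<e),\qquad w_e\Delta_e\ge\tfrac12-\varepsilon B\ge\tfrac14,\qquad|w_i\Delta_e|\le dB\ \ (i>e).
$$

The first bound holds because both $M$ and $M_e$ fit epoch $i$. The second follows from Lemmas 10 and 11. The third holds because $w_i$ is a probability vector.

The $N+1$ vectors $\Delta_e$ are linearly dependent, say $\sum_eb_e\Delta_e=0$ with $\sum_e|b_e|=1$. Let $A_i=\sum_{e\le i}|b_e|$. Multiplying the dependence by $w_i$ gives $|b_i|/4\le dB\,A_{i-1}+2\varepsilon B$, that is,

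$$
A_i\le(1+4dB)A_{i-1}+8\varepsilon B .
$$

As $A_0=0$ and $d\ge 2$, we get $1=A_E<\varepsilon(5dB)^E=1$, a contradiction. So some epoch is not full, and the stage ends in extinction.

Our assumption fails with probability at most $2nE\exp(-2\varepsilon^2K/(nd)^2)$. This is at most $\Gamma^{-E}/2$ for some $K=(dB)^{O(N)}$. Lemma 12 completes the proof. ∎

### 5.3 The lineage and sequential semantics

**Theorem 14.** $\Lambda_{\mathrm{lin}}(n,k,d,B)\le k\ln k\cdot(dB)^{O(n)}$ and $\Lambda_{\mathrm{seq}}(n,k,d,B)\le\mathrm{poly}(n,k,d,B)$.

*Proof.* Put $\varepsilon=1/(16B)$ and $K=2dNm$, for an integer $m$ to be chosen. Write

$$
\beta=2n\exp\big(-m/(128n^2d^2B^2)\big).
$$

In each stage, the first $km$ expansions of each type try every action $m$ times. The type is *known* once their outcomes have been seen. At the start of an epoch, the learner picks a member of $\mathcal C$ whose rows at all known types are within $\varepsilon$ of the empirical means in the $1$-norm. If there is none, it picks any member. Apart from the trials, it plays an optimal static strategy of this model.

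Call a stage *good* if all these empirical means are within $\varepsilon$ of the true rows, and the conclusion of Lemma 11 holds in each epoch. By Lemma 11, each type–action pair and each epoch contributes a failure probability of at most $\beta$.

We claim that, in a good stage, every full epoch makes a new type known. Consider a full epoch of length $t$ that does not. At most $Nm$ of its expansions concern unknown types. The others follow the chosen strategy, and their true and guessed rows differ by at most $2\varepsilon$. Lemmas 10 and 11, together with $t\ge2BK$, give

$$
\frac t2\ \le\ \varepsilon Bt+2\varepsilon Bt+dB\cdot Nm\ \le\ \frac{3t}{16}+\frac t4 ,
$$

which is false. So a good stage has at most $n$ full epochs.

*Lineage.* Take $E=n+1$, so that every good stage ends in extinction. We have $(N+E)\beta\le\Gamma^{-E}/2$ for some

$$
m=O\big(n^2d^2B^2(n\ln(dB)+\ln k)\big).
$$

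Lemma 12 gives the first bound.

*Sequential.* Here a stage works on one entity and its descendants, which we call its *family*. An epoch picks one living member of the family. It expands only this member and its descendants, until they die out or $2BK$ expansions have been made. In the latter case the epoch is full, and the claim above applies with $z=1$. The stage ends when its family is extinct, or after $n+1$ full epochs.

The full epochs of a stage create at most $H=2(n+1)dBK$ entities. Every other epoch reduces the size of the family by one. So a stage has at most $2H$ epochs, costs at most $4HBK$, and leaves at most $H$ entities. A good stage leaves none.

We have $(N+2H)\beta\le1/(2H)$ for some $m=O(n^2d^2B^2\ln(nkdB))$. A stage then leaves at most $1/2$ an entity in expectation. The learner runs a fresh stage on every initial entity and on every entity left over. The expected number of stages is at most $2|\alpha|$, so $\Lambda_{\mathrm{seq}}\le8HBK$, which is polynomial. ∎

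## 6 Conclusion

The three semantics of BMDPs have the same optimal values but very different costs of learning. For fixed $d$ and fixed $B\ge13$, this cost is polynomial under the sequential semantics of [7]. It is $2^{\Theta(n)}$, up to a factor of $k\ln k$, under the lineage semantics, and $2^{\Theta(nk)}$ under the census semantics. The access to individual offspring that Q-learning relies on is therefore essential: no algorithm can do without it and avoid a cost exponential in the number of actions.

Our bounds concern the cost paid during a run. They do not rule out convergence in the limit, and they do not apply to a learner that may abandon a growing population for free. Two gaps remain in the dependence on $B$. For the census semantics the exponents match when $B\le d^n$, and for the lineage semantics they match when $B$ is polynomial in $d$. We leave the other ranges open.
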